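\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathbb{W}}
\def\D{\mathbb{D}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\def\loc{\mathrm{loc}}

\title{Local Malliavin differentiability of optimal drift controls\\ for almost every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when optimality forces a stochastic control to be Malliavin differentiable. Suppose that the control region is compact, the diffusion coefficient is a smooth bounded function of time and state, the data have bounded derivatives, and the Hamiltonian has a unique, Lipschitz continuous minimizer. The drift and the costs may depend on the whole Wiener path, the noise may degenerate, and no convexity in the state is assumed. We prove that, for Lebesgue almost every initial state, every optimal control is locally Malliavin differentiable at almost every time, and that its derivative is given by the linearized closed-loop equation. When the diffusion contains the control, we prove global Malliavin differentiability under a quadratic growth condition. Examples show that the first result cannot be made global, and that it can fail for singular controls and for controlled diffusions.
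\end{abstract}

\section{Introduction}
Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$, with the usual conditions, carrying a $d$-dimensional $\mathbb F$-Wiener process $W$. Consider the control system
\begin{equation}\label{sys}
dx(t)=b(t,x(t),u(t),W)\,dt+\sigma(t,x(t),u(t),W)\,dW(t),\qquad x(0)=a\in\R^n,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(a;u)=\E\Big[\int_0^Tf(t,x(t),u(t),W)\,dt+h(x(T),W)\Big].
\end{equation}
The coefficients are random through their last argument, and at time $t$ they depend only on the stopped path $W(\cdot\wedge t)$. The admissible controls, which form the set $\mathcal U_{ad}$, are the progressively measurable processes with values in a compact set $U\subset\R^m$. A minimizer $\bar u$ of $J(a;\cdot)$ and its state $\bar x$ form an optimal pair. We allow $\mathbb F$ to be larger than the filtration of $W$, so that the optimal controls obtained by compactness methods (\cite{ENJ}) are included.

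Zhang and Zhang \cite{ZZ1} derived a pointwise second-order necessary condition under the hypothesis that $\bar u$ is Malliavin differentiable. Malliavin regularity hypotheses recur in \cite{FZZ,LZZ,ZZ2}. In \cite[Remark 3.2]{ZZ1} they raised the underlying problem: the regularity of optimal controls is a classical subject for deterministic systems (see \cite{CV}), but they knew of no stochastic counterpart.

Two situations are accessible by known methods. For deterministic coefficients and uniformly elliptic noise, one can apply parabolic regularity to the Bellman equation (\cite{Kry}). For convex problems, the value function is of class $C^{1,1}$, which leads to Lipschitz feedbacks (see \cite{FSW}). In general the value function is only semiconcave. It is differentiable in certain directions (\cite{FFR}), but the optimal feedback has jumps. Lions and Seeger \cite{LS} point out that the resulting vector fields lie outside the DiPerna--Lions--Ambrosio theory. Their flows are constructed in \cite{CS,LS} under a one-sided Lipschitz condition, for noise independent of the state. The differentiability theorems for rough flows in \cite{CDL} and \cite{BDN} require, respectively, Sobolev regularity and near incompressibility, and optimal feedbacks need have neither. With random coefficients there is a further difficulty: the feedback is also discontinuous in the infinite dimensional variable $W$.

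The purpose of this paper is to prove regularity in spite of these jumps. Theorem \ref{main} concerns systems with $\sigma=\sigma(t,x)$ and Lipschitz costs which satisfy a strong Legendre-type condition. It states that, for almost every $a$, the optimal state, and at almost every time the optimal control and the adjoint process, belong to $\D^{1,2}_{\loc}$. It needs no ellipticity, no convexity in the state, no Markov property and no second-order sufficient condition. Theorem \ref{growth} allows the control to enter the diffusion, as in \cite{ZZ1}, and shows that quadratic growth of the cost implies $\bar u\in\mathbb L^{1,2}$. Three examples mark the limits of these results. In particular, the hypothesis of \cite{ZZ1} can fail at every initial state for smooth data.

The proof of Theorem \ref{main} has three steps. First, a submartingale inequality bounds the second differences of the value function along an optimal trajectory, in probability and at each fixed scale. This is a weak stochastic form of the propagation of regularity in \cite{CF}. Secondly, a covering argument with tubes around trajectories turns this into a pathwise bound at all small scales. Coverings by such tubes were used for incompressible Sobolev flows in \cite{Yang}. Thirdly, we prove a weak-type estimate along each Fourier mode of $W$, sum these estimates in the manner of \cite{SW}, and treat the high modes by Gaussian averaging. Theorem \ref{growth} is proved by the classical method of difference quotients, with translations replaced by the Gaussian rotations used in \cite{GY}.

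Section 2 contains notation and a criterion for local differentiability. The main results and the examples are in Section 3, and the proofs are in Section 4.

\section{Some preliminaries}

\subsection{Some notations and spaces}
Let $\W$ be the space of continuous paths $w:[0,T]\to\R^d$ with $w(0)=0$, with the supremum norm $\|\cdot\|$ and the Wiener measure $\gamma$. Let $H\subset\W$ be the Cameron--Martin space, with $|\eta|_H=\|\dot\eta\|_{L^2}$. On $\R^n\times\W$ we put $\|(y,\eta)\|^2=|y|^2+\|\eta\|^2$. Balls $B_r(x)$ are closed, $B_r=B_r(0)$, and $|B|$ is the Lebesgue measure of a set $B$. The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$.

Let $k_1,k_2,\dots$ be the orthonormal basis of $H$ formed by the normalized functions $\sin((l-\frac12)\pi t/T)$, $l\ge1$, in each coordinate, ordered by frequency. The functionals $\xi_i(w)=\int_0^T\langle\dot k_i,dw\rangle$ are independent standard Gaussian variables under $\gamma$. Put $Q_Nw=w-\sum_{i\le N}\xi_i(w)k_i$. Then
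\begin{equation}\label{basis}
\|k_i\|\le C/i,\qquad \int\|Q_Nw\|^2\,d\gamma(w)\le CN^{-1/2}.
\end{equation}
The second bound follows from Kolmogorov's criterion, because the increments of the Gaussian process $Q_Nw$ have variance at most $C\min(|t-s|,1/N)\le C|t-s|^{1/2}N^{-1/2}$.

\subsection{Some concepts and results from Malliavin calculus}
We follow \cite{Nua}. The Malliavin derivative is denoted by $D$, its domain by $\D^{1,2}$, and $\mathbb L^{1,2}=\D^{1,2}(L^2(0,T;\R^m))$. A function $F$ on $\W$ belongs to $\D^{1,2}_{\loc}$ if there are increasing sets $A_l$ with $\gamma(A_l)\to1$ and $F_l\in\D^{1,2}$ with $F=F_l$ on $A_l$. One then defines $DF=DF_l$ on $A_l$. For $\eta\in H$ we write $D_\eta F=\int_0^TD_sF\,\dot\eta(s)\,ds$.

The following is a local form of the Rademacher theorem of \cite{ES}.

\begin{lemma}\label{stepanov}
Let $F$ be a real Borel function on a Borel set $A\subset\W$ with $\gamma(A)=1$. Suppose that, for a.e.\ $w$, $F(w+\eta)-F(w)=O(|\eta|_H)$ as $|\eta|_H\to0$ with $w+\eta\in A$. Then $F\in\D^{1,2}_{\loc}$, and $(F(w+s\eta)-F(w))/s\to D_\eta F$ in probability as $s\to0$, for each $\eta\in H$.
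\end{lemma}
\begin{proof}
Let $H_0$ be the rational span of the $k_i$. Let $A_l$ consist of the $w\in A$ such that $|F(w)|\le l$, and $|F(w+\eta)-F(w)|\le l|\eta|_H$ whenever $\eta\in H_0$, $|\eta|_H\le1/l$ and $w+\eta\in A$. Then $\gamma(A_l)\to1$. The bounded Borel function
$$F_l(w)=l\wedge\inf\{F(w+\eta)+2l^2|\eta|_H:\ \eta\in H_0,\ w+\eta\in A_l\}$$
equals $F$ on $A_l$ and is $2l^2$-Lipschitz along $H_0$. Hence $\E[F_l\,|\,\xi_1,\dots,\xi_N]$ has a $2l^2$-Lipschitz version on $\R^N$, and $F_l\in\D^{1,2}$ by \cite[Lemma 1.2.3]{Nua}. The last assertion holds for $F_l$. It holds for $F$ because $\gamma(A_l\setminus(A_l-s\eta))\to0$ as $s\to0$.
\end{proof}

\section{Regularity of optimal controls}
We use the following assumptions.
\begin{enumerate}
\item[{\bf (A1)}] {\em $U$ is nonempty and compact. The functions $b,\sigma,f,h$ are Borel, continuous in $u$, and twice continuously Fr\'echet differentiable in $(x,w)\in\R^n\times\W$. Their second derivatives are bounded, and so are their values and first derivatives at $(x,w)=(0,0)$. The first derivatives of $b$ and $\sigma$ are bounded.}
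\item[{\bf (A2)}] {\em The first derivatives of $f$ and $h$ in $(x,w)$ are bounded. The function $\sigma=\sigma(t,x)$ is smooth, and is bounded together with each of its derivatives.}
\item[{\bf (A3)}] {\em $b$ is uniformly Lipschitz in $u$. For each $(t,x,p,w)$, the function $v\mapsto\langle p,b(t,x,v,w)\rangle+f(t,x,v,w)$ has a unique minimizer $\alpha(t,x,p,w)$ in $U$. The map $\alpha$ is Lipschitz in $(x,p,w)$, uniformly for $t\in[0,T]$ and $p$ in bounded sets.}
\end{enumerate}
Condition (A3) holds, for instance, if $U$ is convex, $b$ is affine in $u$ with $b_u$ bounded, $b_u$ and $f_u$ are uniformly Lipschitz in $(x,w)$, and $f_{uu}\ge cI$ for some $c>0$.

\subsection{The value function and the feedback}
Let $V(t,x,w)$ be the infimum of the expected cost on $[t,T]$ when the state starts from $x$ at time $t$, the last argument of the coefficients is $w(\cdot\wedge t)+W(\cdot\vee t)-W(t)$, and the control is adapted to the increments of $W$ after time $t$. The next lemma is classical for deterministic coefficients (\cite[Chapter 3]{Kry}, \cite[Chapter 4]{YZ}), and the usual argument applies here.

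\begin{lemma}\label{value}
Let (A1)--(A2) hold. Then $V$ is continuous and $V(0,a,w)=\inf_{\mathcal U_{ad}}J(a;\cdot)$. There is $\kappa\ge1$ such that $V(t,\cdot)$ is $\kappa$-Lipschitz on $\R^n\times\W$ and, for each $(t,z)$, some bounded linear functional $\ell$ satisfies
\begin{equation}\label{semi}
V(t,z+\zeta)\le V(t,z)+\ell(\zeta)+\kappa\|\zeta\|^2,\qquad\zeta\in\R^n\times\W.
\end{equation}
If $x(\cdot)$ is the state of an admissible control $u$, started at time $t_0$ from a square integrable $\mathcal F_{t_0}$-measurable point, then $V(t,x(t),W)+\int_{t_0}^tf(s,x(s),u(s),W)\,ds$ is a submartingale.
\end{lemma}
\begin{proof}
By the standard estimates for stochastic equations with a parameter, the cost of a fixed control is continuous in $(t,x,w)$ and has a bounded Lipschitz derivative in $(x,w)$, uniformly over controls. This gives the continuity and the Lipschitz bound. A weak$^*$ cluster point of these derivatives along a minimizing sequence gives \eqref{semi}. Next consider controls which are constant on the intervals of a dyadic partition. Backward induction defines their value function, shows that it does not depend on the filtration, and gives the submartingale property at the partition times. Step controls are dense for convergence in measure, under which states and costs converge. Refining the partition proves the remaining assertions.
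\end{proof}

Let $\bp(t,x,w)$ be the element of least norm in the superdifferential $D_x^+V(t,x,w)$. Under (A3), define the Borel functions
$$\bu(t,x,w)=\alpha(t,x,\bp(t,x,w),w),\qquad \bb(t,x,w)=b(t,x,\bu(t,x,w),w).$$
For an optimal pair, let $\Phi$ solve $d\Phi=b_x\Phi\,dt+\sum_j\sigma^j_x\Phi\,dW^j$ with $\Phi(0)=I$, and let
$$p(t)=(\Phi(t)^{-1})^\top\,\E\Big[\int_t^T\Phi(s)^\top f_x\,ds+\Phi(T)^\top h_x\,\Big|\,\mathcal F_t\Big].$$
Here all derivatives are evaluated along the pair. The adjoint process $p$ is $-P_1$ in the notation of \cite{ZZ1}.

\subsection{Local differentiability}
Our main result is the following.

\begin{theorem}\label{main}
Let (A1)--(A3) hold. There is a Lebesgue null set $\mathcal N\subset\R^n$, depending only on the data, such that for $a\notin\mathcal N$ every optimal pair $(\bar x,\bar u)$ has the following properties.
\begin{enumerate}[{\rm(i)}]
\item The state $\bar x$ is a.s.\ a function of $W$, and $\bar u(t)=\bu(t,\bar x(t),W)$ and $p(t)=\bp(t,\bar x(t),W)$ a.s., for a.e.\ $t$. There are Borel versions, defined on a Borel set $A\subset\W$ with $\gamma(A)=1$, such that for a.e.\ $w$,
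\begin{equation}\label{lip}
\sup_t|\bar x(t,w+\eta)-\bar x(t,w)|+\int_0^T|\bar u(t,w+\eta)-\bar u(t,w)|\,dt=O(|\eta|_H)
\end{equation}
as $|\eta|_H\to0$ with $w+\eta\in A$.
\item $\bar x(t)\in\D^{1,2}_{\loc}$ for every $t$, and $\bar u(t),\,p(t)\in\D^{1,2}_{\loc}$ for a.e.\ $t$.
\item Almost surely, for a.e.\ $t$, each of $\varphi=\bu,\bb$ has at $(t,\bar x(t),W)$ a derivative $\varphi_x(t)$ in $x$ and a derivative $\partial_i\varphi(t)$ along each $k_i$. Almost surely, $\varphi_x$ is essentially bounded and $\partial_i\varphi$ is integrable on $[0,T]$. Let
\begin{equation}\label{Psi}
d\Psi=\bb_x(t)\Psi\,dt+\sum_j\sigma_x^j(t,\bar x(t))\Psi\,dW^j,\qquad\Psi(0)=I.
\end{equation}
Then, for every $i$, the derivatives in {\rm(ii)} satisfy
\begin{equation}\label{chain}
\begin{aligned}
D_{k_i}\bar x(t)&=\Psi(t)\int_0^t\Psi(s)^{-1}\big[\sigma(s,\bar x(s))\dot k_i(s)+\partial_i\bb(s)\big]ds,\\
D_{k_i}\bar u(t)&=\bu_x(t)D_{k_i}\bar x(t)+\partial_i\bu(t).
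\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

The proof occupies Subsections 4.1--4.6.

\begin{remark}
For deterministic coefficients, \eqref{chain} becomes
$$D_s\bar u(t)=\bu_x(t)\Psi(t)\Psi(s)^{-1}\sigma(s,\bar x(s)),\qquad s\le t.$$
So $D_s\bar u(t)$ is essentially bounded on almost every path, and tends to $\bu_x(t)\sigma(t,\bar x(t))$ as $s\uparrow t$. This limit is a pathwise counterpart of the trace $\nabla\bar u$ in \cite{ZZ1}. We do not claim the mean square convergence required there.
\end{remark}

\subsection{Global differentiability under a growth condition}
In the next result $\sigma$ may depend on $u$ and $w$, and $U$ need not be convex.

\begin{theorem}\label{growth}
Let (A1) hold, let $\mathbb F$ be the augmented filtration of $W$, and fix $a\in\R^n$. Let $\mathcal L$ be a bounded linear operator from $L^2(0,T;\R^m)$ into a separable Hilbert space. Suppose that $\bar u\in\mathcal U_{ad}$ and $c>0$ satisfy
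\begin{equation}\label{qg}
J(a;u)\ge J(a;\bar u)+c\,\E|\mathcal Lu-\mathcal L\bar u|^2,\qquad u\in\mathcal U_{ad}.
\end{equation}
Then $\mathcal L\bar u\in\D^{1,2}$ and $\E\int_0^T|D_s\mathcal L\bar u|^2ds\le C/c$, where $C$ depends only on $a$, $T$, the dimensions and the bounds in (A1). In particular, if $\mathcal L$ is the identity, then $\bar u\in\mathbb L^{1,2}$.
\end{theorem}

The proof is in Subsection 4.7. The choice $\mathcal Lu=\int_0^\cdot u\,dt$ suits problems that are affine in the control, such as $dx=u\,dt+dW$, $f=x^2$, $h=0$, $U=[-1,1]$.

We close this section with three examples. In all of them $n=m=d=1$ and the data are smooth and deterministic.

\begin{example}[The localization is necessary]
Let $T=2$, $U=[-3,3]$, and
$$dx=u\,dt+\sigma(t)\,dW,\qquad J=\E\Big[\frac12\int_0^2u^2dt+2\cos x(2)\Big],$$
where $\sigma$ is positive on $[0,1)$ and zero on $[1,2]$. Then (A1)--(A3) hold. On $[1,2]$, an optimal control equals a constant $v$ which minimizes $\frac12v^2+2\cos(\bar x(1)+v)$. Comparison with $v=0$ gives $v^2\le8$. So the minimum is interior, and $1-2\cos\bar x(2)\ge0$. Thus $\bar x(2)$ avoids $(-\pi/3,\pi/3)$. It takes values on both sides of this interval, since $\bar x(2)-\int_0^2\sigma\,dW$ is bounded. The law of a real element of $\D^{1,2}$ has connected support (\cite[Proposition 2.1.7]{Nua}). Hence $\bar x(2)\notin\D^{1,2}$ and $\bar u\notin\mathbb L^{1,2}$, for every initial state.
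\end{example}

\begin{example}[Singular optimal controls can be rough]\label{ex2}
Let $g:\R\to(-1,1)$ be continuous, periodic, and approximately differentiable almost nowhere. Let $f(x,u)$ be the square of a smooth function, periodic in $x$, whose zero set is the graph of $g$. Take $dx=dW$, $h=0$ and $U=[-1,1]$. The unique optimal control is $\bar u(t)=g(a+W(t))$. It is singular in the classical sense of \cite{ZZ1}, because the first two derivatives of $f$ vanish along the optimal pair. Elements of $\D^{1,2}$ have versions which are absolutely continuous on almost every line parallel to a given $\eta\in H$. So, for $t>0$, $\bar u(t)$ agrees with none of them on a set of positive probability. Here (A1)--(A2) hold and (A3) fails.
\end{example}

\begin{example}[Controlled diffusion]
Let $0\le\varsigma\le1$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Take $dx=u\varsigma(x)\,dW$, $U=[-1,1]$, $f=u^2$, and a smooth compactly supported $h$ with $h(x)=-x^2$ on $[-2,2]$. For $|a|<1$,
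$$J(a;u)=-a^2+\E\int_0^Tu^2(1-\varsigma(x)^2)\,dt.$$
So it is optimal to use $g(W(t))$ until the state leaves $(-1,1)$, and $0$ afterwards. By Example \ref{ex2}, this control is not in $\D^{1,2}_{\loc}$ for small $t>0$. The only part of (A1)--(A3) that fails is that $\sigma$ be independent of $u$.
\end{example}

\section{Proofs of the main results}
We begin with the form of Vitali's covering argument that we need.

\begin{lemma}\label{cover}
Let $\nu$ be a finite measure on a space $Y$, and $\pi$ an outer measure on a set $Y'$. To each index $e$ attach a point $y_e\in Y'$, a set $V_e\subset Y'$, an integer $j_e\ge0$ and a measurable set $\T_e\subset Y$. Suppose that $\nu(\T_e)>0$, that $\pi(V_e)\le C_0\nu(\T_e)$, and that $y_{e'}\in V_e$ whenever $\T_{e'}$ meets $\T_e$ and $j_{e'}\ge j_e$. Then the set of all $y_e$ has outer measure at most $C_0\nu(Y)$.
\end{lemma}
\begin{proof}
For $j=0,1,\dots$ in turn, choose a maximal family of sets $\T_e$ with $j_e=j$ which are disjoint from one another and from those already chosen. Only countably many sets are chosen. Every $\T_{e'}$ meets a chosen $\T_e$ with $j_e\le j_{e'}$, so the corresponding $V_e$ cover all the points.
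\end{proof}

In Subsections 4.1--4.6 we assume (A1)--(A3).

\subsection{Second differences of the value function}
For $z=(x,w)$ and $\zeta\in\R^n\times\W$, put
\begin{gather*}
\delta(t,z;\zeta)=2V(t,z)-V(t,z+\zeta)-V(t,z-\zeta)+3\kappa\|\zeta\|^2,\\
q_r(t,z)=r^{-2}\sup_{y\in B_r}\delta(t,z;y).
\end{gather*}
We identify $y\in\R^n$ with $(y,0)$ and $\eta\in\W$ with $(0,\eta)$, and omit $(t,z)$ when it is fixed. The function $\delta$ is even in $\zeta$. By \eqref{semi}, $\delta(\zeta)\ge\kappa\|\zeta\|^2$, so $q_r\ge1$. Also by \eqref{semi}, the function $x\mapsto\frac32\kappa|x|^2-V(t,x,w)$ is convex. Its Laplacian is a Radon measure, which we denote by $\mu_{t,w}$.

\begin{lemma}\label{second}
The following hold at every $(t,x,w)$.
\begin{enumerate}[{\rm(i)}]
\item $\delta(\E\zeta)\le9\,\E\delta(\zeta)$ for each square integrable random $\zeta$. In particular $\delta(s\zeta)\le9\delta(\zeta)$ for $|s|\le1$.
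\item $\delta(t,x,w;\eta)\le\frac12\delta(t,x+y,w;2\eta)+\delta(t,x,w;y)$.
\item For $\varphi=\bp,\bu,\bb$, $|y|\le r/4$ and $\eta\in\W$,
$$|\varphi(t,x+y,w+\eta)-\varphi(t,x,w)|\le C\big[rq_r+r^{-1}\delta(2\eta)\big].$$
Moreover, $D_x^+V(t,x,w)$ has diameter at most $Crq_r$.
\item $q_r\le Cr^{-n}\mu_{t,w}(B_{2r}(x))$ and $\mu_{t,w}(B_r(x))\le Cr^nq_{2r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply \eqref{semi} at $z\pm\E\zeta$. This gives $\delta(\E\zeta)\le\E\delta(\zeta)+2\kappa\E\|\zeta-\E\zeta\|^2$. The last term is at most $8\kappa\E\|\zeta\|^2\le8\,\E\delta(\zeta)$.

(ii) The three terms are second differences of the convex function
$$g(y,s)=\tfrac32\kappa(|y|^2+s^2\|\eta\|^2)-V(t,x+y,w+s\eta).$$
Add the two inequalities $g(0,\pm1)\le\frac12g(y,\pm2)+\frac12g(-y,0)$.

(iii) With $\ell$ as in \eqref{semi}, we have $|V(t,z+\zeta)-V(t,z)-\ell(\zeta)|\le\delta(\zeta)$. Let $p'\in D_x^+V(t,x+y,w+\eta)$ and $|v|=r/4$. The supergradient inequality and (i) give
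$$\ell(v)-\langle p',v\rangle\le\kappa|v|^2+\delta((y+v,\eta))+\delta((y,\eta))\le C[r^2q_r+\delta(2\eta)].$$
This bounds the distance from $p'$ to the restriction of $\ell$ to $\R^n$. Using it also with $(y,\eta)=0$ proves the claims on $\bp$ and $D_x^+V$. The claims on $\bu$ and $\bb$ follow from (A3), since $r+\|\eta\|\le2r+\|\eta\|^2/r$.

(iv) Subtract a supporting affine function at $x$ from $\frac32\kappa|\cdot|^2-V(t,\cdot,w)$. The result $g$ is convex, $g\ge0=g(x)$, and $\sup_{B_r(x)}g\le r^2q_r\le2\sup_{B_r(x)}g$. Testing its Laplacian against a cutoff function gives the second bound. The mean $\bar g(s)$ of $g$ over $\partial B_s(x)$ is convex and nondecreasing, with $\bar g(0)=0$. The mean value inequality and the divergence theorem give
$$\sup_{B_r(x)}g\le C\bar g(2r)\le Cr\bar g'(2r-)\le Cr^{2-n}\mu_{t,w}(B_{2r}(x)).$$
This is the first bound.
\end{proof}

By (iv) and the differentiation theorem for measures, $q_r(t,x,w)=O(1)$ as $r\to0$ for a.e.\ $x$, for each $(t,w)$.

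\subsection{The closed-loop equation on a fixed path}
Let $\psi_t(y,w)$ be the flow of $d\psi=\sigma(t,\psi)\circ dW$, $\psi_0=y$. We use its rough path version (\cite[Chapters 9, 11 and 13]{FV}). Let $\W_0$ be the set of paths whose dyadic polygonal approximations converge in the $\frac52$-variation rough path metric. It is a Borel set with $\gamma(\W_0)=1$ and $\W_0+H=\W_0$. For $w\in\W_0$, the flows driven by these approximations converge to diffeomorphisms $\psi_t(\cdot,w)$. The convergence is locally uniform in $(t,y)$, and holds also for the inverses and the $y$-derivatives.

Put $G(t,y,w)=(\partial_y\psi_t)^{-1}\sigma(t,\psi_t)$. For $\eta\in H$, the curve $\chi_t=\psi_t^{-1}(\psi_t(y,w+\eta),w)$ solves $\dot\chi=G(t,\chi,w)\dot\eta$. Indeed, this is the chain rule for polygonal paths, and it passes to the limit.

Let $\beta=\bb-\frac12\sum_j\sigma_x^j\sigma^j$. For $w\in\W_0$, a continuous curve $x$ is called a \emph{$w$-trajectory} if $y(t)=\psi_t^{-1}(x(t),w)$ is absolutely continuous and
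$$\dot y=(\partial_y\psi_t(y,w))^{-1}\beta(t,x,w).$$
If $x'$ is a $(w+\eta)$-trajectory, the equation for $\chi$ shows that $y'(t)=\psi_t^{-1}(x'(t),w)$ satisfies
\begin{equation}\label{shift}
\dot y'=(\partial_y\psi_t(y',w))^{-1}\beta(t,x',w+\eta)+G(t,y',w)\dot\eta.
\end{equation}
For a $w$-trajectory $x$, we write $q_r(t)=q_r(t,x(t),w)$ and
\begin{gather*}
\Delta(\eta)=\int_0^T\delta(t,x(t),w;\eta)\,dt,\qquad
\Gamma(\eta)=\sup_t\Big|\int_0^tG(s,y(s),w)\dot\eta(s)\,ds\Big|,\\
\varepsilon(\eta)=\Delta(2\eta)^{1/2}+\Gamma(\eta).
\end{gather*}

The next lemma says that two trajectories cannot separate across many scales at which $q_r$ is under control.

\begin{lemma}\label{barrier}
For $w\in\W_0$ and $R>0$ there is $K\ge1$, Borel in $w$, with the following property. Let $x$ be a $w$-trajectory in $B_R$, let $\Lambda\ge1$, and let $N=\lceil16K\Lambda T\rceil$. Suppose that $r_1,\dots,r_N\in(0,1]$ satisfy $r_{l+1}\ge2r_l$ and
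$$\int_0^T(q_{r_l}(t)-\Lambda)^+dt\le\frac1{16K}.$$
If $|\eta|_H\le1/(16K)$ and $x'$ is a $(w+\eta)$-trajectory with $\min_t|x'-x|+\varepsilon(\eta)\le r_1/(16K)$, then $\sup_t|x'-x|\le r_N$.
\end{lemma}
\begin{proof}
Choose $K_0$ and $K$ so that $\varrho=K_0|y'-y|$ satisfies $4|x'-x|\le\varrho\le K|x'-x|$ whenever $\varrho\le1$ or $|x'-x|\le1$. Suppose that $\varrho\le r\le1$ on an interval $I$. By \eqref{shift} and Lemma \ref{second}(iii), after enlarging $K$, the oscillation of $\varrho$ on $I$ is at most
$$K\Big[r\int_Iq_r(t)\,dt+r^{-1}\Delta(2\eta)+\Gamma(\eta)+r|\eta|_H\Big].$$
For $r=r_l$ and $|I|\le T/N$, this is less than $r_l/2$. Divide $[0,T]$ into $N$ equal closed intervals. By continuity, if $\varrho\le r_l/2$ somewhere in one of them, then $\varrho<r_l$ throughout it. Start with $l=1$ at a time when $|x'-x|$ is smallest, and proceed in both directions.
\end{proof}

\begin{definition}
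A $w$-trajectory is \emph{tame} if, for some $\Lambda$, the set $\{j\in\mathbb N:\sup_tq_{2^{-j}}(t)\le\Lambda\}$ has upper density greater than $\frac12$. It is \emph{stable} if, for some $\Lambda$, $\int_0^T(q_r(t)-\Lambda)^+dt\to0$ as $r\to0$.
\end{definition}

Since $q_r\le4q_{r'}$ for $r\le r'\le2r$, stability can be tested on dyadic $r$. Both properties are Borel conditions on $(w,x)$.

If $x$ is stable, Lemma \ref{barrier} applies with $r_l=2^{l-1}r_1$ for every small $r_1$. So there is $S\ge1$ such that every $(w+\eta)$-trajectory $x'$ satisfies
\begin{equation}\label{stab}
\sup_t|x'-x|\le S\big(\min_t|x'-x|+\varepsilon(\eta)\big)
\quad\text{if}\quad\min_t|x'-x|+\varepsilon(\eta)+|\eta|_H\le1/S.
\end{equation}
In particular, $x$ meets no other $w$-trajectory.

\subsection{Optimal states are tame}
\begin{proposition}\label{tame}
Suppose that $q_r(0,a,0)=O(1)$ as $r\to0$. Then every optimal state $\bar x$ starting from $a$ is a.s.\ a tame $W$-trajectory with $\Gamma(k_i)=O(i^{-3/4})$. Moreover, $p(t)=\bp(t,\bar x(t),W)$ and $\bar u(t)=\bu(t,\bar x(t),W)$ a.s., for a.e.\ $t$.
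\end{proposition}
\begin{proof}
For $v\in B_1$, let $x^v$ be the state of $\bar u$ started from $a+v$. The standard estimates give
$$\E\sup_t|x^v-\bar x|^2+\E\sup_t|x^v-\bar x-\Phi v|\le C|v|^2.$$
Put $Z^v(t)=V(t,x^v(t),W)+\int_0^tf(s,x^v,\bar u,W)\,ds$. By Lemma \ref{value}, $Z^v$ is a submartingale. By optimality, $Z^0$ is a martingale. Hence $Z=Z^v+Z^{-v}-2Z^0$ is a continuous submartingale. We have $Z(0)\ge-C|v|^2$ by hypothesis, and $\E|Z(T)|\le C|v|^2$ by Taylor's formula. Therefore
$$P\big(\inf_tZ(t)\le-\lambda|v|^2\big)\le\frac{\E Z(T)^+-Z(0)}{\lambda|v|^2}\le\frac C\lambda.$$
Since $V$ is Lipschitz and $f_{xx}$ is bounded,
$$\E\sup_t|\delta(t,\bar x(t),W;\Phi(t)v)+Z(t)|\le C|v|^2.$$
So the variables $|v|^{-2}\sup_t\delta(t,\bar x(t),W;\Phi(t)v)$ are bounded in probability.

On the event $\sup_t|\Phi(t)^{-1}|\le R$, the ball $B_r$ lies in the convex hull of the points $\Phi(t)v$, where $v$ runs over the $2n$ vectors of length $\sqrt nRr$ on the coordinate axes. By Lemma \ref{second}(i), the variables $\Lambda_j=\sup_tq_{2^{-j}}(t,\bar x(t),W)$ are bounded in probability. Fatou's lemma gives
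$$\E\liminf_{l\to\infty}\frac1l\#\{j\le l:\Lambda_j>\Lambda\}\le\sup_jP(\Lambda_j>\Lambda)\to0\qquad(\Lambda\to\infty).$$
So the density condition holds a.s. By Lemma \ref{second}(iii), $D_x^+V(t,\bar x(t),W)$ is then a single point for every $t$.

Restart $\bar u$ from $\bar x(t)+v$ at time $t$. Lemma \ref{value} and Taylor's formula give
$$V(t,\bar x(t)+v,W)\le V(t,\bar x(t),W)+\langle p(t),v\rangle+C|v|^2\quad\text{a.s.}$$
Thus $p(t)=\bp(t,\bar x(t),W)$. For an uncontrolled diffusion, the maximum principle (\cite{Ben}) says that $\bar u(t)$ minimizes $\langle p(t),b\rangle+f$ over $U$, a.s.\ for a.e.\ $t$. Its proof by needle variations, with $p$ defined as above, is valid in any filtration. Hence $\bar u(t)=\bu(t,\bar x(t),W)$, and $d\bar x=\beta(t,\bar x,W)\,dt+\sigma(t,\bar x)\circ dW$. By the It\^o--Wentzell formula, $\bar x$ is a $W$-trajectory and $G(t,y(t),W)$ is a continuous semimartingale.

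Finally, integrate by parts in $\int G\,dk_i$. After localization, the Burkholder--Davis--Gundy inequality and \eqref{basis} give $\E\Gamma(k_i)^8\le Ci^{-8}$. The Borel--Cantelli lemma gives $\Gamma(k_i)=O(i^{-3/4})$.
\end{proof}

\subsection{Almost every tame trajectory is stable}
\begin{proposition}\label{stable}
For each $w\in\W_0$, the initial points of the tame $w$-trajectories that are not stable form a Lebesgue null set.
\end{proposition}
\begin{proof}
Suppose not. By the Jankov--von Neumann selection theorem (\cite[Theorem 18.1]{Kec}) and Lusin's theorem, there is a compact set $\mathcal X\subset C([0,T];\R^n)$ of such trajectories, tame with a common constant $\Lambda_0$, whose initial points have positive measure. Let $\Sigma$ be the union of their graphs. It is compact. Put $\mu=dt\,\mu_{t,w}(dv)$, which is finite on bounded sets, and
$$\T(x,r)=\{(t,v):|v-x(t)|\le r\}.$$
By tameness and Lemma \ref{second}(iv), the lower density of $\mu_{t,w}$ with respect to Lebesgue measure is at most $C\Lambda_0$ at every point of the section $\Sigma_t$. Hence $\mu_{t,w}\le C\Lambda_0\,dv$ on $\Sigma_t$ (\cite[Section 1.6]{EG}). Using Lemma \ref{second}(iv) again, we find $\Lambda\ge\Lambda_0$ such that
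\begin{equation}\label{outside}
\int_0^T(q_r(t)-\Lambda)^+dt\le Cr^{-n}\mu\big(\T(x,2r)\setminus\Sigma\big),\qquad x\in\mathcal X,\ r>0.
\end{equation}

Take $K$ and $N$ from Lemma \ref{barrier}, and let $N'=N+\lceil\log_2(64K)\rceil$. Fix $0<\tau\le1/(16K)$. Call $j$ \emph{bad} for $x$ if the left side of \eqref{outside} exceeds $\tau$ at $r=2^{-j}$. Let $\mathcal X_\tau$ be the set of $x\in\mathcal X$ with infinitely many bad indices. These sets increase to $\mathcal X$ as $\tau\downarrow0$. So it suffices to show that the initial points of $\mathcal X_\tau$ form a null set.

Let $x\in\mathcal X_\tau$ and $j_0\ge1$. By tameness, some block of $2N'$ consecutive integers beyond $j_0$ contains at least $N'$ indices that are not bad. Let $j$ be the first bad index after this block, and put $r(x)=2^{-j}$. Then at least $N'$ of the indices $j-2N',\dots,j-1$ are not bad. At least $N$ of these correspond to scales in $[64Kr(x),4^{N'}r(x)]$.

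Suppose that $x'\in\mathcal X_\tau$, that $r(x')\le r(x)$, and that $\T(x',2r(x'))$ meets $\T(x,2r(x))$. Then $\min_t|x'-x|\le4r(x)$. Lemma \ref{barrier} with $\eta=0$ gives $|x'(0)-x(0)|\le4^{N'}r(x)$. On the other hand, since $j$ is bad, \eqref{outside} gives
$$r(x)^n\le C\tau^{-1}\mu\big(\T(x,2r(x))\setminus\Sigma\big).$$
By Lemma \ref{cover}, the initial points of $\mathcal X_\tau$ have outer measure at most
$$C4^{nN'}\tau^{-1}\,\mu\{0<\operatorname{dist}(\cdot,\Sigma)\le2^{1-j_0}\}.$$
This tends to zero as $j_0\to\infty$.
\end{proof}

\subsection{Perturbations of the Wiener path}
Let $\K$ be the set of $(a,w)\in\R^n\times\W_0$ such that $\xi_i(w)=O(i)$ and a stable $w$-trajectory with $\Gamma(k_i)=O(i^{-3/4})$ starts from $a$. This trajectory is unique, and we denote it by $X(a,w)$. By the Lusin--Souslin theorem (\cite[Theorem 15.1]{Kec}), $\K$ and $X$ are Borel. From now on $q_r(t)$, $\Delta$, $\Gamma$ and $\varepsilon$ refer to $X(a,w)$.

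The constant in \eqref{stab} is given by Lemma \ref{barrier} in terms of Borel functions of $(a,w)$. So $\K$ is a union of Borel sets $\K_S$, $S\in\mathbb N$, on which \eqref{stab} holds and
\begin{equation}\label{KS}
|X|\le S,\qquad\sup_{r\le1}\int_0^Tq_r(t)\,dt\le S,\qquad\Gamma(k_i)\le Si^{-3/4},\qquad|\xi_i(w)|\le Si.
\end{equation}
In this subsection $S$ is fixed, and constants may depend on it. By \eqref{stab}, the inverse of $a\mapsto X(a,w)(t)$ on a section of $\K_S$ is $S$-Lipschitz on sets of diameter at most $1/S$. Hence, for all $t,w$ and all Borel sets $B$,
\begin{equation}\label{compress}
\big|\{a:(a,w)\in\K_S,\ X(a,w)(t)\in B\}\big|\le S^n|B|.
\end{equation}

\begin{proposition}\label{ball}
As $|\eta|_H\to0$, we have $\Delta(\eta)=O(|\eta|_H^2)$ for $da\,d\gamma$-a.e.\ $(a,w)\in\K_S$, and $\delta(t,x,w;\eta)=O(|\eta|_H^2)$ for $dt\,dx\,d\gamma$-a.e.\ $(t,x,w)$.
\end{proposition}
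\begin{proof}
\emph{Step 1: two Gaussian estimates.} If $w,w'$ are independent with law $\gamma$, then $w\pm\theta Q_Nw'$ has the same law as $w+(\sqrt{1+\theta^2}-1)Q_Nw$. Since $V$ is Lipschitz, \eqref{basis} gives, for all $t,x$ and $\theta>0$,
\begin{equation}\label{tail}
\iint\delta(t,x,w;\theta Q_Nw')\,d\gamma(w')\,d\gamma(w)\le C\theta^2N^{-1/4}.
\end{equation}

For given $i$, write $w=w^\perp+\xi k_i$ with $\xi=\xi_i(w)$. Let $\nu_{t,x}$ be the second derivative of the convex function $\xi\mapsto\frac32\kappa\|k_i\|^2\xi^2-V(t,x,w^\perp+\xi k_i)$. Then
\begin{equation}\label{line}
\delta(t,x,w;sk_i)\le s\,\nu_{t,x}([\xi-s,\xi+s]),\qquad s>0.
\end{equation}
Let $\nu=dt\,dx\,\nu_{t,x}(d\xi)$ on $[0,T]\times B_{S+1}\times\R$. Let $\phi(\xi)$ be the standard Gaussian density, and let $e_i\ge0$ be the mean of $\int\phi\,d\nu$ over $w^\perp$. Integration by parts in $\xi$ gives
$$e_i=\int_0^T\!\!\int_{B_{S+1}}\int\big(3\kappa\|k_i\|^2-\xi_i\,\partial_iV\big)\,d\gamma\,dx\,dt.$$
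By Rademacher's theorem, $\sum_{N<i\le N'}\xi_i\partial_iV$ is a.e.\ the derivative of $V$ in the direction $Q_Nw-Q_{N'}w$. It is therefore bounded by $\kappa\|Q_Nw-Q_{N'}w\|$. So $\sum_{i>N}e_i\le CN^{-1/4}$, and
\begin{equation}\label{sum}
\sum_ie_i\log(1+i)<\infty.
\end{equation}

\emph{Step 2: a weak-type estimate along each $k_i$.} We claim that there are $c,C>0$, independent of $i$, such that $M_i=\sup_{0<s\le c/i}s^{-2}\Delta(sk_i)$ satisfies
\begin{equation}\label{weak}
(da\otimes\gamma)\big(\K_S\cap\{M_i>C\lambda\}\big)\le Ce_i/\lambda,\qquad\lambda\ge i^{-3/2}.
\end{equation}
Fix $i$, $\lambda$ and $w^\perp$, and consider the points $(a,\xi)$ of the corresponding section of $\K_S$. Let $s_0$ be the largest dyadic number not exceeding $4c/(i\max(1,\sqrt\lambda))$, where $c\le1/4$ is chosen below. For dyadic $s\le s_0$, put
$$r=\sqrt\lambda\,s,\qquad\T_s(a,\xi)=\T(X(a,w),r)\times[\xi-s,\xi+s].$$
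By \eqref{KS}, $\phi$ varies by at most a constant factor on $[\xi-2s,\xi+2s]$. Call $s$ \emph{heavy} if $\nu(\T_s)>\lambda r^ns$.

Suppose that $s$ is not heavy. Average Lemma \ref{second}(ii) over $y\in B_r$, and use \eqref{line} and \eqref{KS}. This gives
$$\Delta(sk_i/2)\le Csr^{-n}\nu(\T_s)+Sr^2\le C\lambda s^2.$$
By Lemma \ref{second}(i) and the bound $\Gamma(k_i)\le S\sqrt\lambda$, it follows that
\begin{equation}\label{light}
\Delta(s'k_i)\le C\lambda s^2\quad(|s'|\le s/2),\qquad\varepsilon(s'k_i)\le C\sqrt\lambda\,s\quad(|s'|\le s/4).
\end{equation}
Thus, if no $s\le s_0$ is heavy, then $\Delta(s'k_i)\le C\lambda s'^2$ for $0<s'\le s_0/2$. The range $s_0/2<s'\le c/i$ is empty unless $\lambda>1$, and there the Lipschitz bound gives $\Delta(s'k_i)\le Cs'/i\le C\lambda s'^2$. So $M_i\le C\lambda$ at such a point.

At every other point, let $s$ be the largest heavy scale. We estimate the $da\,\phi(\xi)d\xi$-measure of these points in two cases.

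First let $s\in\{s_0,s_0/2,s_0/4\}$. For each of these values, Fubini's theorem and \eqref{compress} give
$$\iint\nu(\T_s(a,\xi))\,da\,\phi(\xi)\,d\xi\le Cr^ns\int\phi\,d\nu.$$
By Markov's inequality, these points have measure at most $C\lambda^{-1}\int\phi\,d\nu$.

Next let $8s\le s_0$. Then $8s$ is not heavy, so \eqref{light} gives $\varepsilon(s'k_i)\le Cr$ for $|s'|\le2s$. Suppose that $\T_s(a,\xi)$ meets $\T_{\tilde s}(a',\xi')$ with $\tilde s\le s$. Then $|\xi'-\xi|\le2s$, and the two trajectories come within $2r$ of each other. Since $r,s\le4c$ and the constant in \eqref{light} does not depend on $c$, we can fix $c$ so small that \eqref{stab} applies with $\eta=(\xi'-\xi)k_i$. It gives
$$(a',\xi')\in B_{Cr}(a)\times[\xi-2s,\xi+2s].$$
As $s$ is heavy, this box has measure at most $Cr^ns\phi(\xi)\le C\lambda^{-1}\int_{\T_s}\phi\,d\nu$. By Lemma \ref{cover}, these points also have measure at most $C\lambda^{-1}\int\phi\,d\nu$. Integration over $w^\perp$ proves \eqref{weak}.

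\emph{Step 3: summation.} By \eqref{weak}, each $M_i$ is finite a.e., and
$$\int_{\K_S}\min(M_i,1)\,da\,d\gamma\le Ci^{-3/2}+Ce_i\log(1+i).$$
Put $M_i'=M_i+i^{-3/2}$. By \eqref{sum}, $M=\sum_iM_i'$ is finite a.e. Next put $N_j=\lfloor2^{j/2}\rfloor$ and
$$\tau_j=4^j\int\Delta(2^{-j}Q_{N_j}w')\,d\gamma(w').$$
By \eqref{tail} and \eqref{compress}, $\sum_j\tau_j$ is finite a.e.\ on $\K_S$. Fix a point where both sums are finite.

Let $2^{-j-2}<|\eta|_H\le2^{-j-1}$. Write $\eta=\eta_1+\eta_2$, with $\eta_1=\sum_{i\le N_j}c_ik_i$ and $\eta_2=Q_{N_j}\eta$. In estimating each part we may assume that it is nonzero. Put $\rho=\sum_{i\le N_j}|c_i|\sqrt{M_i'}$, so that $\rho\le\sqrt M\,2^{-j}$, and put $s_i=\rho/\sqrt{M_i'}$. Then $\eta_1$ is the barycentre of the points $\operatorname{sgn}(c_i)s_ik_i$ with weights $|c_i|/s_i$. For large $j$ and $i\le N_j$,
$$is_i\le\sqrt M\,2^{-j}N_j^{7/4}\le c.$$
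Hence $\Delta(s_ik_i)\le\rho^2$, and Lemma \ref{second}(i) gives $\Delta(\eta_1)\le9M4^{-j}$.

For $k=\eta_2/|\eta_2|_H$ we have
$$\int\operatorname{sgn}\Big(\int_0^T\langle\dot k,dw'\rangle\Big)Q_{N_j}w'\,d\gamma(w')=\sqrt{2/\pi}\,k.$$
Since $\Delta$ is even and $|\eta_2|_H\le2^{-j}\sqrt{2/\pi}$, two uses of Lemma \ref{second}(i) give $\Delta(\eta_2)\le81\cdot4^{-j}\tau_j$. Therefore
$$\Delta(\eta/2)\le\tfrac92\big(\Delta(\eta_1)+\Delta(\eta_2)\big)=O(|\eta|_H^2).$$

\emph{Step 4: the second assertion.} Replace $\K_S$ by the set of $(t,x,w)$ with $|x|\le S$ and $|\xi_i(w)|\le Si$ for all $i$, and replace $\Delta$ by $\delta(t,x,w;\cdot)$. Then \eqref{weak} follows from \eqref{line} and Lemma \ref{cover}, applied to intervals for fixed $(t,x,w^\perp)$. Step 3 is unchanged. Finally let $S\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\emph{The exceptional set.} For a.e.\ $(t,x,w)$ we have
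\begin{equation}\label{point}
q_r(t,x,w)=O(1),\qquad\delta(t,x,w;\eta)=O(|\eta|_H^2).
\end{equation}
At these points, Lemma \ref{second}(iii) shows that $\bp$, $\bu$ and $\bb$ are pointwise Lipschitz along $\R^n\times H$. By Stepanov's theorem in $\R^{n+1}$, for a.e.\ $(t,x,w)$,
\begin{equation}\label{diff}
(y,s)\mapsto(\bu,\bb)(t,x+y,w+sk_i)\ \text{ is differentiable at $0$ for every $i$.}
\end{equation}
(The set where \eqref{diff} holds is coanalytic, hence measurable.) By \eqref{compress} and Proposition \ref{ball}, there is a null set $\mathcal Z_1\subset\K$ outside which $\Delta(\eta)=O(|\eta|_H^2)$, and \eqref{point}--\eqref{diff} hold at $(t,X(a,w)(t),w)$ for a.e.\ $t$.

Let $\mathcal Z_2$ be the set of $(a,w)$ such that some tame $w$-trajectory starting from $a$ is not stable. It is analytic, hence measurable, and it is null by Proposition \ref{stable}. Let $\mathcal N$ be the set of $a$ for which either $q_r(0,a,0)$ is unbounded as $r\to0$, or the section of $\mathcal Z_1\cup\mathcal Z_2$ at $a$ is not $\gamma$-null. Then $|\mathcal N|=0$.

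\emph{Proof of (i) and (ii).} Let $a\notin\mathcal N$, and let $(\bar x,\bar u)$ be optimal. By Proposition \ref{tame}, $\bar x$ is a.s.\ tame, and therefore a.s.\ stable. So $A=\{w:(a,w)\in\K\}$ has full measure and $\bar x=X(a,W)$. We define the versions of $\bar u$ and $p$ by the feedback formulas in Proposition \ref{tame}.

Fix $w\in A$ with $(a,w)\notin\mathcal Z_1$. Since $G$ is bounded along the trajectory, $\Gamma(\eta)=O(|\eta|_H)$. Hence $\varepsilon(\eta)=O(|\eta|_H)$. By \eqref{stab}, there is $S'$ such that
$$\sup_t|\bar x(t,w+\eta)-\bar x(t,w)|\le S'|\eta|_H$$
for small $\eta$ with $w+\eta\in A$. Apply Lemma \ref{second}(iii) with $r=4S'|\eta|_H$. Integration in $t$ gives \eqref{lip}. For a.e.\ $t$, \eqref{point} gives the bound $O(|\eta|_H)$ for the increments of $\bar u(t)$ and $p(t)$. Fubini's theorem and Lemma \ref{stepanov} now prove (ii).

\emph{Proof of (iii).} Keep $w$ as above. The derivatives exist by \eqref{diff}. By Lemma \ref{second}(iii) and stability, $|\varphi_x(t)|\le C\liminf_{r\to0}q_r(t)\le C\Lambda$ for a.e.\ $t$.

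Let $s\downarrow0$ with $w+sk_i\in A$, and put $x^s=X(a,w+sk_i)$. For $\varphi=\bu,\bb$, a measurable set $E\subset[0,T]$ and $R\ge4S'$, Lemma \ref{second}(iii) with $r=Rs$ gives
$$\frac1s\int_E|\varphi(t,x^s,w+sk_i)-\varphi(t,\bar x,w)|\,dt\le CR\big(\Lambda|E|+o(1)\big)+C/R,$$
where $C$ may depend on $w$. So these quotients are uniformly integrable as $s\to0$. By \eqref{diff}, they differ from $\varphi_x(x^s-\bar x)/s+\partial_i\varphi$ by a term which tends to zero for a.e.\ $t$. Hence $\partial_i\varphi$ is integrable, and this term tends to zero in $L^1(0,T)$.

Put $F(t,y)=(\partial_y\psi_t)^{-1}\beta(t,\psi_t(y,w),w)$ and $Y^s=(\psi_t^{-1}(x^s,w)-y)/s$. The curves $Y^s$ are bounded, and \eqref{shift} gives
$$\dot Y^s=F_y(t,y)Y^s+(\partial_y\psi_t)^{-1}\big[\sigma\dot k_i+\partial_i\bb\big]+o(1)\quad\text{in }L^1(0,T).$$
Let $\dot\Theta=F_y(t,y)\Theta$ with $\Theta(0)=I$, and put $\Psi=\partial_y\psi_t(y(t),w)\Theta$. By Gronwall's inequality, $(x^s-\bar x)/s$ converges to the right side of the first formula in \eqref{chain}. By \eqref{diff}, the difference quotients of $\bar u(t)$ converge to the right side of the second. Lemma \ref{stepanov} identifies these limits with the Malliavin derivatives.

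It remains to identify $\Psi$. Differentiate $\partial_y\psi_t\,F=\beta(t,\psi_t,w)$ in $y$, and apply the It\^o--Wentzell formula. We obtain $d\Psi=\beta_x\Psi\,dt+\sum_j\sigma_x^j\Psi\circ dW^j$, whose It\^o form is \eqref{Psi}. This proves Theorem \ref{main}.\hfill$\square$

\subsection{Proof of Theorem \ref{growth}}
Write $\bar u=\mathsf U(W)$, where $\mathsf U$ is a progressively measurable $U$-valued functional on $\W$. Let $W'$ be an independent copy of $W$, and put $W^\theta=W\cos\theta+W'\sin\theta$ for $|\theta|\le1$. For each fixed value of $W'$, the control $\mathsf U(W^\theta)$ is admissible. Let $j(\theta)$ be the mean of its cost over $W'$, and put $F=\mathcal L\mathsf U$. By \eqref{qg},
\begin{equation}\label{rot}
c\,\E|F(W^\theta)-F(W)|^2\le j(\theta)-j(0).
\end{equation}

The pairs $(W,W^\theta)$ and $(W^\theta,W)$ have the same law. So $j(\theta)$ is also the cost of the fixed control $\bar u$ when $W$ is replaced by $W^\theta$ in \eqref{sys}--\eqref{cost}. In this form, the dependence on $\theta$ does not involve the regularity of $\bar u$. Let $x^\theta$ be the corresponding state, and put $\zeta^\pm=(x^{\pm\theta}-\bar x,W^{\pm\theta}-W)$. The standard estimates give $\E\sup_t\|\zeta^\pm\|^4\le C\theta^4$.

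Denote by $\varphi^\pm$ and $\varphi^0$ the values of a coefficient $\varphi$ for the parameters $\pm\theta$ and $0$. The process $Y=x^\theta+x^{-\theta}-2\bar x$ satisfies $Y(0)=0$ and
$$dY=(b^++b^--2b^0)\,dt+\big[(\sigma^++\sigma^-)\cos\theta-2\sigma^0\big]dW+(\sigma^+-\sigma^-)\sin\theta\,dW'.$$
For $\varphi=b,\sigma$, Taylor's formula gives
$$|\varphi^++\varphi^--2\varphi^0|\le C\big(|Y|+\theta^2\|W\|\big)+C\big(\|\zeta^+\|^2+\|\zeta^-\|^2\big).$$
The Burkholder--Davis--Gundy and Gronwall inequalities yield $\E\sup_t|Y|^2\le C\theta^4$. The same Taylor estimate holds for $f$ and $h$, with the first bracket multiplied by $1+|\bar x|+\|W\|$. Therefore $j(\theta)+j(-\theta)-2j(0)\le C\theta^2$. Replacing $W'$ by $-W'$ shows that $j$ is even, so $j(\theta)-j(0)\le C\theta^2$.

Let $F=\sum_lF_l$ be the Wiener chaos expansion. By Mehler's formula and \eqref{rot},
$$2\sum_l(1-\cos^l\theta)\,\E|F_l|^2\le C\theta^2/c.$$
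Divide by $\theta^2$ and let $\theta\to0$. Fatou's lemma gives $\sum_ll\,\E|F_l|^2\le C/c$. By the chaos characterization of $\D^{1,2}$ (\cite[Proposition 1.2.2]{Nua}), this proves Theorem \ref{growth}.\hfill$\square$

\end{document}
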